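# One observation per failure: a Gaussian reduction for consistent variable selection in the sparse Cox model

Claude

*Autonomous unpublished manuscript*

**Abstract** Sharp conditions for consistent variable selection are known in many Gaussian linear problems, whereas the theory of the Cox model consists mainly of sufficient conditions for particular procedures. In this paper, we reduce the second problem to the first. There are $n$ subjects and $p$ time-independent features, at most $k$ of them relevant, with $k\ln(np)=o(\sqrt n)$. The signal is bounded and the failure probability is bounded away from zero. The features have a known but arbitrary covariance matrix, and are Gaussian or satisfy concentration and non-degeneracy conditions. Censoring is conditionally independent and may depend on all the features in an unknown way. We prove that, for every parameter set and every bounded metric loss on models, consistent selection with $d$ expected failures is equivalent to consistent selection in the Gaussian linear model with $d$ observations, up to a factor $1+\varepsilon$ in $d$. For $p\ge n^\kappa$, $\kappa>1$, the reduction fails when $k\ln p/\sqrt n\to\infty$. The selector we construct is not computationally efficient. The extended Bayesian information criterion (EBIC) does not attain the limit: with 42.5% censoring it can need five times as many subjects.

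**Keywords** Variable selection · Cox model · Covariate-dependent censoring · Comparison of experiments · Extended Bayesian information criterion

## 1 Introduction

In genetic studies with a survival outcome, one wishes to find a few relevant features among many, and to know whether the data are sufficient for the task. Luo et al. (2015) proved that the EBIC of Chen and Chen (2008) is selection consistent in the Cox model when the true coefficients are fixed and the number of features grows polynomially. Their simulations show that selection deteriorates with censoring and with correlation among the features. Their theory does not quantify these effects, nor tell whether another method could do better. Results on penalized and stepwise methods (Bradic et al. 2011; Huang et al. 2013; Hong et al. 2019) allow higher dimensions, but they too give sufficient conditions for a particular procedure.

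Much more is known for Gaussian linear models. Exact boundaries of consistent selection were found by Ji and Jin (2012) and Butucea et al. (2018); see also Ndaoud and Tsybakov (2020) and Zhang et al. (2026). To carry such results over to survival data, it is tempting to replace the sample size by the number of failures, as in Schoenfeld (1983) and Volinsky and Raftery (2000). As a statement about the information matrix, this rule is false when censoring depends on the features or when effects are not small.

In this paper, we prove that the rule is nevertheless correct for consistent selection. Suppose that $k\ln(np)=o(\sqrt n)$, that the signal is bounded, that a positive proportion of subjects fail, and that the features are Gaussian-like with a known covariance matrix. Then a selection problem that can be solved in the linear model with $d$ observations can be solved in the Cox model with $(1+\varepsilon)d$ expected failures, under every conditionally independent censoring mechanism. Conversely, knowing the baseline hazard and the censoring mechanism does not make a failure worth more than $1+\varepsilon$ observations. The parameter set is arbitrary, and no eigenvalue condition is placed on the covariance matrix. Every consistency threshold of the linear theory in this range therefore holds for the Cox model, with its constant.

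The reason is that censoring can distort the standardized information matrix only by a matrix of bounded Frobenius norm. By the principle behind the Feldman–Hájek theorem, such a distortion cannot turn a vanishing error probability into a non-vanishing one. The difficulty is that the distortion is unknown. Debiasing methods for the Cox model rely on sparsity of the inverse information matrix (Fang et al. 2017), which arbitrary censoring destroys. We do not estimate that matrix. We choose a sequence of surrogates for it whose errors cancel in every direction to which the risk is sensitive.

The closest results in form are the asymptotic equivalence theorems for nonparametric regression (Brown and Low 1996; Grama and Nussbaum 1998). Ours concerns vanishing risks only. In return, the limiting experiment depends on the nuisance parameters through a single number. Our proofs borrow localization by a pilot estimator (Le Cam and Yang 2000), Lindeberg's replacement method (see Chatterjee 2006), a second-order Gaussian inequality of the type in Talagrand (1996), and the argument of Blackwell (1956) as used in defensive forecasting (Vovk et al. 2005). Sequentially chosen debiasing matrices appear, for a different purpose, in Deshpande et al. (2023). Our counterexample for large $k$ adapts the construction of Cai and Guo (2017).

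The reduction is stated in Sect. 2. Explicit thresholds are derived in Sect. 3, and the EBIC is examined in Sect. 4. Remarks on the assumptions and all proofs are collected in the Appendix.

## 2 Reduction of the Cox model to the Gaussian linear model

We first describe the two models and the conditions. We then give a result on the information matrix (Theorem 1), the reduction (Theorem 2), and the limit of its range (Theorem 3).

Let $z\in\mathbb R^p$ be the feature vector, $T$ the survival time and $C\in[0,\infty]$ the censoring time. Given $z$, the times $T$ and $C$ are independent, $C$ has an arbitrary distribution $G(\cdot\mid z)$, and

$$P(T>t\mid z)=\exp\{-H_0(t)e^{z^\tau\beta}\}.$$

Here $H_0$ is continuous and strictly increasing from $[0,\infty)$ onto itself. We observe $n\ge3$ independent copies of $(X,\delta,z)$, where $X=\min(T,C)$ and $\delta=I(T\le C)$. The failure probability is $q=q(\beta,H_0,G)=P(\delta=1)$. The log partial likelihood is

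$$\ell_n(\beta)=\sum_{l:\delta_l=1}\Big\{z_l^\tau\beta-\ln\sum_{j:X_j\ge X_l}e^{z_j^\tau\beta}\Big\}.$$

Let $s(\beta)=\{j:\beta_j\ne0\}$. A *selection problem* consists of a nonempty set $\Theta\subset\mathbb R^p$ and a loss $L$, which is a pseudometric on the subsets of $\{1,\dots,p\}$ with values in $[0,1]$. A selector $\hat s$, possibly randomized, has risk $EL(\hat s,s(\beta))$. Two examples are

$$L_1(s,s')=I(s\ne s'),\qquad L_2(s,s')=|s\,\triangle\,s'|/|s\cup s'|,$$

with $0/0=0$. The loss $L_1$ gives selection consistency. The loss $L_2$ tends to zero exactly when the positive discovery rate tends to one and the false discovery rate to zero. Group selection, signal detection and the classification of a single feature are also covered.

Let $\Sigma$ be the covariance matrix of $z$. A linear model with unit error variance and Gram matrix $d\Sigma$ has the sufficient statistic

$$W\sim\mathrm N(\beta,\Sigma^{-1}/d).$$

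We call this the linear model with $d$ observations, and denote its minimax risk over $\Theta$ by $R_{\rm lin}(d)$. We denote by $R_{\rm cox}(H_0,G)$ the minimax risk over $\Theta$ in the Cox model when $H_0$ and $G$ are known.

The conditions involve a constant $K\ge1$ and an integer $k\ge1$. The Frobenius norm is written $\|\cdot\|_F$.

**Assumption A0** Every $\beta\in\Theta$ satisfies $|s(\beta)|\le k$ and $\beta^\tau\Sigma\beta\le K$. Also, $n/K\le d\le Kn$.

**Assumption A1** $z=\Sigma^{1/2}x$, where $\Sigma$ is positive definite, $Ex=0$ and $Exx^\tau=I$. Moreover:

A1.1. $E\exp(u^\tau x)\le\exp(K\|u\|^2)$ for all $u$.

A1.2. $\mathrm{var}(x^\tau Ax)\le K\|A\|_F^2$ for all symmetric $A$.

**Assumption A2** At least one of the following holds.

A2.1. $P(|u^\tau x-a|\le y)\le Ky$ for all unit vectors $u$, all $a$ and all $y>0$.

A2.2. $P(H_0(C)\ge1/K\mid z)\ge1/K$ almost surely.

Gaussian features satisfy A1 and A2.1 with $K=2$ for every $\Sigma$. For them, nothing further is required of the censoring.

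**Theorem 1** (Structure of the information matrix) *Suppose that A1 holds and $\beta^\tau\Sigma\beta\le K$. For $b\ge2$ subjects, let $J=-\Sigma^{-1/2}E\{\nabla^2\ell_b(\beta)\}\Sigma^{-1/2}$. There are a number $\mu$ and a constant $c_K$, depending only on $K$, such that*

$$0\le bq-\mu\le c_K\sqrt b\ln b,\qquad\|J-\mu I\|_F\le c_Kb^2 .$$

*If $\mu\ge1$ and A2 holds, then $\lambda_{\min}(J)$ is bounded below by a positive constant depending only on $K$ and $b$.*

These bounds are free of $p$, $H_0$ and $G$. For the main result, put $\Delta_n=k\ln(np)/\sqrt n$.

**Theorem 2** (Reduction to the linear model) *Let $0<\varepsilon<1$. There is $c=c(K,\varepsilon)>0$ such that the following statements hold for every selection problem satisfying A0 and A1.*

*(i) There is a selector $\hat s$, not depending on $H_0$ or $G$, such that*

$$EL(\hat s,s(\beta))\le c^{-1}\{R_{\rm lin}(d)+\Delta_n\}^c$$

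*for all $\beta\in\Theta$ and all $(H_0,G)$ satisfying A2 and $nq(\beta,H_0,G)\ge(1+\varepsilon)d$.*

*(ii) If $(H_0,G)$ satisfies $nq(\beta,H_0,G)\le d$ for all $\beta\in\Theta$, then*

$$R_{\rm lin}((1+\varepsilon)d)\le c^{-1}\{R_{\rm cox}(H_0,G)+\Delta_n\}^c .$$

Suppose that $\Delta_n\to0$. If the linear model with $d$ observations admits a consistent selector, then a single selector is consistent uniformly over all Cox models covered by (i). If the linear model with $(1+\varepsilon)d$ observations admits none, then no censoring mechanism with at most $d$ expected failures admits one. When $q$ varies over $\Theta$, part (ii) can also be applied to the subsets on which $q$ is small.

The selector in (i) uses the observed times only through their ranks. It depends on $\Theta$, $L$, $\Sigma$, $d$, $K$ and $\varepsilon$, and it searches a net of $\Theta$. Theorem 2 thus identifies the statistical limit; it does not provide a practical algorithm.

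The order $\sqrt n$ in $\Delta_n$ cannot be increased.

**Theorem 3** (Range of the reduction) *Let $z\sim\mathrm N(0,I)$, $p\ge n^\kappa$ for some $\kappa>1$, $k\ge2$ and $k\ln p/\sqrt n\to\infty$. There are selection problems satisfying A0 for which $R_{\rm lin}(d)\to0$ whenever $d\asymp n$, while every selector in the Cox model has risk at least $1/2-o(1)$ at some $(\beta,H_0,G)$ with $\beta\in\Theta$ and $q\ge1/4$.*

Theorem 3 concerns the reduction as a statement about all selection problems. A particular problem may obey it over a wider range.

## 3 The effects of censoring and correlation

Luo et al. (2015) vary the censoring proportion in one simulation and the common correlation of Gaussian features in another. Theorem 2 determines both effects for equicorrelated features.

**Corollary 1** *Let $z$ be centred Gaussian with unit variances and common correlation $\rho$. Fix $\rho\in[0,1)$, $q_0\in(0,1]$ and $\eta\in(0,1)$, and let $p\ge n$ and $k\ln p=o(\sqrt n)$. Let $\Theta$ consist of the vectors with $\beta^\tau\Sigma\beta\le K$ that have exactly $k$ nonzero coefficients, each at least $a>0$ in absolute value. Put*

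$$u_n=\sqrt{2\ln p}+\sqrt{2\ln k}\quad\text{for }L_1,\qquad u_n=\sqrt{2\ln(p/k)}\quad\text{for }L_2 .$$

*(i) If $a\sqrt{(1-\rho)nq_0}\ge(1+\eta)u_n$, there are selectors whose risk tends to zero uniformly over all $(\beta,H_0,G)$ with $\beta\in\Theta$ and $q\ge q_0$.*

*(ii) If $a\sqrt{(1-\rho)nq_0}\le(1-\eta)u_n$, then $\liminf R_{\rm cox}(H_0,G)>0$ for every sequence $(H_0,G)$ with $q(0,H_0,G)\le q_0$.*

In this setting the required sample size is $u_n^2/\{(1-\rho)qa^2\}$ to first order. The censoring proportion matters, but the way in which censoring depends on the features does not.

## 4 The EBIC under covariate-dependent censoring

The criterion studied by Luo et al. (2015) is

$$\mathrm{EBIC}_\gamma(s)=-2\sup_{s(\beta)\subset s}\ell_n(\beta)+|s|\ln n+2\gamma\ln\binom p{|s|}.$$

Unlike the optimal selector, it is sensitive to the censoring mechanism. For $q\in(0,1)$ and a standard normal $Z$, define $y_q$ by $P(|Z|\le y_q)=q$, and put $v(q)=E(Z^2\mid|Z|\le y_q)$.

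**Theorem 4** (Inefficiency of the EBIC) *Let $z\sim\mathrm N(0,I)$, $p\ge n$ and $\ln p=o(\sqrt n)$. Fix $q\in(0,1)$ and $\alpha>0$, and let $\beta=(a,0,\dots,0)^\tau$ with $nqa^2=2\alpha\ln p$. Let $C=\infty$ if the first feature lies in $[-y_q,y_q]$, and $C=0$ otherwise. If $\alpha v(q)<\alpha'<1$, then with probability tending to one there are at least $p^{1-\alpha'}$ indices $j\ge2$ such that*

$$\mathrm{EBIC}_\gamma(\{j\})<\mathrm{EBIC}_\gamma(\{1\})\quad\text{for all }\gamma .$$

By Corollary 1, consistent selection is possible here as soon as $\alpha>1$. The EBIC needs $\alpha\ge1/v(q)$, and so does any other penalty that depends only on the model size. If $p^{1-\alpha'}\ge n$, marginal screening to $n$ features also discards the relevant one.

The lymphoma data analysed by Luo et al. (2015) have censoring proportion $0.425$, and $1/v(0.575)\approx5.1$. We do not suggest that their censoring is of this form. As $q\to0$, the factor $1/v(q)$ grows like $6/(\pi q^2)$. The loss arises because the EBIC charges every feature the same price for multiplicity. By Theorem 1, censoring can substantially reduce the information in only a bounded number of directions, and these need not pay that price.

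## Appendix A: remarks on the assumptions

*Remark on assumption A1.* A1 holds when $x$ has independent, standardized, uniformly sub-Gaussian coordinates. A1.2 cannot be omitted. Let $p\ge n$ and $z=\varsigma g$, where $g\sim\mathrm N(0,I)$ and $\varsigma^2$ is independently $1/2$ or $3/2$ with equal probability. Censor at time zero the subjects with $\|z\|^2>p$, and no others. With probability tending to one, the uncensored subjects are exactly those whose features have covariance $I/2$. By Theorem 2(ii) applied to that design, each failure is then worth at most half an observation.

*Remark on assumption A2.* A2 is used only for the eigenvalue bound in Theorem 1. The alternative A2.2 accommodates discrete features. Some such condition is needed for them, since censoring could otherwise remove every carrier of a genotype.

## Appendix B: proofs of the main results

We use the standardized parameter $\theta=\Sigma^{1/2}\beta$, so that $z^\tau\beta=x^\tau\theta$ and the linear model is $\mathrm N(\theta,I/d)$. We write $s(\theta)$ for the support of the corresponding $\beta$. A *stratum* is a set of $b$ subjects, and $\ell(\theta)$ is its log partial likelihood.

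*Proof of Theorem 1* For a failure $l$, let $\pi_{li}$ be the probability vector proportional to $I(X_i\ge X_l)e^{x_i^\tau\theta}$. Put $\omega_{ij}=\sum_l\pi_{li}\pi_{lj}$, the sum being over failures. Then

$$-\nabla^2\ell(\theta)=\sum_{i<j}\omega_{ij}(x_i-x_j)(x_i-x_j)^\tau,\qquad2\sum_{i<j}\omega_{ij}=\sum_l\Big(1-\sum_i\pi_{li}^2\Big)\le b.$$

Define $\mu=2E\sum_{i<j}\omega_{ij}$, and let $M=\max_i|x_i^\tau\theta|$. The risk sets of different failures have different sizes, so

$$0\le bq-\mu\le E\sum_l\max_i\pi_{li}\le(1+\ln b)Ee^{2M}.$$

By A1.1, $Ee^{2M}\le(\sum_iEe^{4|x_i^\tau\theta|})^{1/2}=O(\sqrt b)$.

Let $A$ be symmetric with $\|A\|_F=1$, and put $Q_{ij}=(x_i-x_j)^\tau A(x_i-x_j)-2\,\mathrm{tr}A$. By A1.2 and $E(x_i^\tau Ax_j)^2=1$, we have $(EQ_{ij}^2)^{1/2}\le2\sqrt K+2$. Hence

$$\mathrm{tr}\{A(J-\mu I)\}=E\sum_{i<j}\omega_{ij}Q_{ij}\le\frac b2E\max_{i<j}|Q_{ij}|\le(\sqrt K+1)b^2 .$$

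Let $u$ be a unit vector. Under A2.1, $u^\tau Ju\ge y^2(\mu/2-b^3Ky/4)$ for every $y>0$, and we take $y=1/(b^3K)$.

Under A2.2, choose $M_0=M_0(K,b)$ so that $E[\{u^\tau(x_1-x_2)\}^2;M\le M_0]\ge1$. This is possible by the Cauchy–Schwarz inequality. Given features with $M\le M_0$, there is a probability bounded away from zero that subject 1 fails while subject 2 is at risk. In that event $\omega_{12}\ge(be^{2M_0})^{-2}$, which bounds $u^\tau Ju$ from below. □

### Preliminaries for Theorem 2

Constants in $O(\cdot)$ and $\lesssim$ depend only on $K$ and $\varepsilon$. The integers $b$ and $\lambda$ below are such constants. The symbol $O_F(1)$ denotes a matrix of bounded Frobenius norm. Put

$$m=k\ln(np),\qquad\zeta=\Delta_n^{1/3},\qquad r=\zeta^{1/2}n^{-1/4}.$$

Then $\sqrt{m/n}=\zeta r$, $\sqrt n\,r^2=\zeta$ and $\zeta\ge n^{-1/6}$. We may assume that $\zeta$ is smaller than any prescribed constant, since the theorem is otherwise trivial for small $c$. In particular, $n$ is large and $1/n\le r^2$.

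For each support, take a maximal $1/n$-separated subset of the points of $\Sigma^{1/2}\Theta$ with that support. The union $\mathscr E$ of these sets satisfies $\ln|\mathscr E|\lesssim m$. For the true $\theta$, fix $t_0\in\mathscr E$ with the same support and $\|t_0-\theta\|\le1/n$. Given a pilot estimate $\tilde\theta\in\mathscr E$, write

$$\mathscr T=\{t\in\mathscr E:\|t-\tilde\theta\|\le2r\},\qquad h_t=t-\tilde\theta,\qquad L_t(t')=L(s(t'),s(t)).$$

If $\|\tilde\theta-\theta\|\le r$, then $t_0\in\mathscr T$. The *sampler* with prior $\nu$ on $\mathscr T$ draws $t'$ from the posterior distribution and reports $s(t')$. We write $\nu(f)$ for $\int f\,d\nu$.

**Lemma 1** *Suppose that an experiment indexed by $\mathscr T$ has mutually absolutely continuous distributions and minimax risk at most $R$. Then some finite mixture of samplers has risk at most $2R$ at every $t\in\mathscr T$.*

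*Proof* If $t\sim\nu$ and $t'$ is the posterior draw, then $(t,\text{data})$ and $(t',\text{data})$ have the same distribution. By the triangle inequality, the sampler has Bayes risk at most $2R$. Its risk vector is continuous in $\nu$, so these vectors have a compact convex hull in $\mathbb R^{\mathscr T}$. Apply the minimax theorem to this hull and the simplex of priors. □

**Lemma 2** *Let $F:\mathbb R^p\to[0,1]$ and $\Phi(y)=EF(y+\sqrt vg)$, where $g\sim\mathrm N(0,I)$. Put $\Omega(\phi)=\phi\ln(e/\phi)$. Then*

$$\|\nabla\Phi\|\le v^{-1/2},\qquad\|\nabla^2\Phi\|_F\le4\Omega(\Phi)/v .$$

*Proof* The first bound follows from $\nabla\Phi=v^{-1/2}E(Fg)$. For symmetric $A$ with $\|A\|_F=1$, put $Q=g^\tau Ag-\mathrm{tr}A$. Then $v\,\mathrm{tr}(A\nabla^2\Phi)=E(FQ)$ and $Ee^{Q/4}\le e^{1/8}$. Jensen's inequality for the probability density $F/\Phi$ gives $E(FQ)\le4\Phi\ln(e^{1/8}/\Phi)$. □

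### Proof of Theorem 2(i)

*Step 1: allocation of the sample.* Use two subsamples of $\lfloor\varepsilon n/10\rfloor$ subjects, divided into strata, for preliminary estimation. Divide the rest into $N\asymp n$ batches of $\lambda^3+1$ strata, discarding remainders. Put

$$\lambda_*=(\lambda^3+\lambda^2)/(\lambda^3-\lambda)^2,$$

so that $(\lambda^3+1)\lambda_*\to1$ as $\lambda\to\infty$. Since $q\ge1/K$, Theorem 1 allows us to fix $b$ and $\lambda$ so large that

$$\mu\ge1,\qquad N\mu/\lambda_*\ge(1+\varepsilon/2)d.\tag{1}$$

*Step 2: preliminary estimates.* Write $\ell(\theta)=\Psi(x_1^\tau\theta,\dots,x_b^\tau\theta)$. The partial derivatives of $\Psi$ of orders one to three are bounded. Hence, at every parameter value,

$$|\nabla^j\ell[u_1,\dots,u_j]|\lesssim\prod_{a=1}^j\max_{i\le b}|x_i^\tau u_a|,\qquad j=1,2,3.\tag{2}$$

The martingale identities of the partial likelihood (Fleming and Harrington 1991) give, at the true value,

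$$E\nabla\ell(\theta)=0,\qquad E\|\nabla\Psi\|^2=E\sum_l\Big(1-\sum_i\pi_{li}^2\Big)=\mu.$$

Let $\bar\ell$ be the average of $\ell$ over the strata of the first subsample, and let $\tilde\theta$ maximize it over $\mathscr E$. Let $\mathscr H$ be the image under $\Sigma^{1/2}$ of the $2k$-sparse vectors. By (2) and A1.1, the centred process $\bar\ell(\theta+h)-\bar\ell(\theta)$ has sub-Gaussian increments of order $\|h-h'\|/\sqrt n$. By Dudley's inequality (Vershynin 2018, Sect. 8.1), its absolute supremum over $h\in\mathscr H$, $\|h\|\le r$, has expectation $O(r\sqrt{m/n})=O(\zeta r^2)$.

The mean of the uncentred process is $-h^\tau Jh/2+O(\|h\|^3)$. By Theorem 1 it is at most a negative constant times $r^2$ when $\|h\|=r$, and it is $O(n^{-2})$ at $h=t_0-\theta$. Markov's inequality and concavity now give $P(\|\tilde\theta-\theta\|>r)\lesssim\zeta$.

Condition on a pilot with $\|\tilde\theta-\theta\|\le r$. For a new stratum, let $U=\nabla\ell(\tilde\theta)$ and $V=-\nabla^2\ell(\tilde\theta)$. Write $U=\sum_iM_ix_i$, where $M_i=\partial_i\Psi$ is bounded, and put $\sigma=E\sum_iM_i^2$. Taylor expansion and (2) yield

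$$\|EU-(EV)(\theta-\tilde\theta)\|\lesssim r^2,\qquad\|EV-J\|_{\rm op}\lesssim r,\qquad|\sigma-\mu|\lesssim r.\tag{3}$$

For symmetric $A$, we have

$$\mathrm{tr}\{A(EUU^\tau-\sigma I)\}=\sum_{i,j}E\big[M_iM_j\{x_i^\tau Ax_j-I(i=j)\,\mathrm{tr}A\}\big]\lesssim\|A\|_F .$$

Consequently

$$\mathrm{cov}(U)=\sigma I+O_F(1).\tag{4}$$

Let $\hat\sigma$ be the average of $\sum_iM_i^2$ over the strata of the second subsample. By Chebyshev's inequality, outside an event of probability $O(\zeta)$,

$$|\hat\sigma-\sigma|\le(n\zeta)^{-1/2}\le r.\tag{5}$$

Define $v_i=1/d-i\lambda_*/(N^2\hat\sigma)$ for $0\le i\le N$. By (1), (3) and (5), $\hat\sigma\ge1/2$ and $v_N\ge\varepsilon/(4d)$. If either inequality fails in the data, the selector reports the empty set. From now on we condition on both subsamples and assume (5).

*Step 3: the selector.* By Lemma 1, some mixture of samplers for the experiment $\mathrm N(t,I/d)$, $t\in\mathscr T$, has risk at most $2R_{\rm lin}(d)$. Let $F_t(y)$ be its expected loss when the observation is $y$ and the parameter is $t$. Put

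$$\Phi_{t,i}(y)=EF_t(y+\sqrt{v_i}g),\qquad g\sim\mathrm N(0,I).$$

Then $\Phi_{t,0}(t)\le2R_{\rm lin}(d)$.

Let $U_{i0},\dots,U_{i\lambda^3}$ be the scores at $\tilde\theta$ in batch $i$, and let $V_i$ be the matrix $V$ of its first stratum. Set

$$\xi_i=\frac1{\lambda^3-\lambda}\Big(\sum_{j=1}^{\lambda^3}U_{ij}-\lambda U_{i0}\Big).$$

This vector has mean $EU$ and covariance $\lambda_*\mathrm{cov}(U)$. All its third cumulants vanish, because $\lambda^3+(-\lambda)^3=0$.

Consider the compact convex sets of symmetric matrices

$$\mathscr J=\{J':\|J'-\hat\sigma I\|_F\le c_1,\ J'\succeq c_2I\},\qquad\mathscr A=\{A:\|A-I/\hat\sigma\|_F\le2c_1/c_2\}.$$

By Theorem 1, the constants $c_1$ and $0<c_2\le1/2$ can be chosen so that $J+(\hat\sigma-\mu)I\in\mathscr J$. By (3) and (5), $EV$ is then within $O(r)$ of $\mathscr J$ in operator norm. The inverse of each member of $\mathscr J$ belongs to $\mathscr A$.

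We choose $A_i\in\mathscr A$ from the batches preceding the $i$th. For $t\in\mathscr T$, define recursively

$$Y_{t,i}=t+\frac1N\sum_{j\le i}(A_j\xi_j-h_t),\qquad\psi_{t,i}=\frac1N\nabla\Phi_{t,i}(Y_{t,i-1})^\tau(A_iV_i-I)h_t,$$

and $S_{t,i}=\sum_{j\le i}\psi_{t,j}$. All these quantities are observable. We require that

$$\sum_{t\in\mathscr T}e^{\sqrt nS_{t,i-1}}\,\nabla\Phi_{t,i}(Y_{t,i-1})^\tau(A_iJ'-I)h_t\le0\quad\text{for all }J'\in\mathscr J.\tag{6}$$

The left side is affine in each of $A_i$ and $J'$, and it vanishes at $A_i=J'^{-1}$. By the minimax theorem, (6) has a solution in $\mathscr A$. We take the solution of least Frobenius norm, which is measurable.

The final point

$$Y=Y_{t,N}=\tilde\theta+\frac1N\sum_{i=1}^NA_i\xi_i$$

does not depend on $t$. The selector applies the mixture of samplers to $Y+\sqrt{v_N}g$, with $g$ newly generated. Its conditional risk is $E\Phi_{t_0,N}(Y)$.

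*Step 4: the bias.* Let $E_{i-1}$ denote expectation given the earlier batches. By Lemma 2 and (2), $\sqrt n\psi_{t,i}$ is conditionally sub-exponential with norm $O(r)$. Therefore

$$E_{i-1}e^{\sqrt n\psi_{t,i}}\le1+\sqrt nE_{i-1}\psi_{t,i}+O(r^2).$$

Replacing $EV$ by a nearest point of $\mathscr J$ changes the middle term by $O(r^2)$. Thus (6) gives

$$E_{i-1}\sum_te^{\sqrt nS_{t,i}}\le\{1+O(r^2)\}\sum_te^{\sqrt nS_{t,i-1}}.$$

Iterating and using Jensen's inequality, we obtain

$$ES_{t_0,i}\le\frac{\ln|\mathscr E|+O(nr^2)}{\sqrt n}\lesssim\zeta,\qquad i\le N.\tag{7}$$

*Step 5: one replacement.* Take $t=t_0$ and drop this subscript from $\Phi$, $Y$, $\psi$ and $S$. Condition on the first $i-1$ batches, and put

$$y=Y_{i-1},\qquad D=(A_i\xi_i-h_{t_0})/N,\qquad D'\sim\mathrm N\big(0,\lambda_*I/(N^2\hat\sigma)\big).$$

Then $\Phi_i(Y_i)=\Phi_i(y+D)$ and $\Phi_{i-1}(y)=E\Phi_i(y+D')$. By (3) and (4),

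$$ED=N^{-1}(A_iEV-I)h_{t_0}+O(r^2/n),\qquad\|ED\|\lesssim r/n,\tag{8}$$

$$EDD^\tau-ED'D'^\tau=N^{-2}\{\lambda_*(\sigma-\hat\sigma)\hat\sigma^{-2}I+O_F(1)\}.\tag{9}$$

The remainder in (8) is in Euclidean norm. We expand $\Phi_i(y+D)$ and $\Phi_i(y+D')$ to third order.

The function $\Phi_i$ is an average of translates of functions $y\mapsto\nu_y(L_{t_0})$, where $\nu_y$ is a Gaussian posterior on $\mathscr T$. Put $f(t')=d\,h_{t'}^\tau D$. The measure $\nu_{y+uD}$ is proportional to $e^{uf}\nu_y$. Hence the $j$th derivative of $\nu_{y+uD}(L_{t_0})$ in $u$ is the joint cumulant, under $\nu_{y+uD}$, of $L_{t_0}$ and $j$ copies of $f$. Each $f(t')$ is sub-Gaussian with norm $O(r)$, and has mean $O(r^2)$ by (8).

For $0\le u\le1$, the fourth derivative is bounded in absolute value by a constant times

$$\nu_{y+uD}(f^4)\le\nu_y(f^4e^{|f|})\,\nu_y(e^{|f|}).$$

This has expectation $O(r^4)$. The third derivative at $u=0$ is a linear combination of products $f(t_1)f(t_2)f(t_3)$, with coefficients of bounded total mass that do not depend on $D$. The third cumulants of $D$ vanish, so each product has expectation $O(r^4)$. Both bounds also hold for $D'$.

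The cumulant formula further gives $|\mathrm{tr}\nabla^2\Phi_i|\lesssim n^2r^2$ everywhere. By (9) and Lemma 2, the second-order terms differ by at most a constant times

$$r^2|\sigma-\hat\sigma|+n^{-1}\Omega(\Phi_i(y)).$$

The trace bound and the heat equation imply $|\Phi_i(y)-\Phi_{i-1}(y)|\lesssim r^2$. Since $\Omega$ is increasing and concave on $[0,1]$, it follows that $\Omega(\Phi_i(y))\le\Omega(\Phi_{i-1}(y))+O(r)$.

Finally, by (8) and Lemma 2, the first-order term is $E_{i-1}\psi_i+O(r^2/\sqrt n)$.

*Step 6: summation.* Put $\phi_i=E\Phi_i(Y_i)$. Add the bounds of Step 5, and use (5), (7) and the concavity of $\Omega$. The errors $nr^4$, $\sqrt nr^2$, $nr^2|\sigma-\hat\sigma|$ and $r$ are all $O(\zeta^{1/2})$. Therefore, for constants $c_3$ and $c_4$,

$$\phi_i\le\phi_*+\frac{c_3}N\sum_{j<i}\Omega(\phi_j),\qquad\phi_*=2R_{\rm lin}(d)+c_4\zeta^{1/2}.$$

The equation $\varphi'=c_3\Omega(\varphi)$, $\varphi(0)=\phi_*$, has the solution $\varphi(u)=e(\phi_*/e)^{\exp(-c_3u)}$. If $\varphi(1)\le1$, induction gives $\phi_i\le\varphi(i/N)$. Otherwise $\phi_N\le\varphi(1)$ trivially. Thus $\phi_N\le e\,\phi_*^{\exp(-c_3)}$. Adding the probability $O(\zeta)$ of the events excluded in Step 2 proves (i). □

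### Proof of Theorem 2(ii)

We construct a selector for the linear model. Split its observation into independent vectors

$$W_j\sim\mathrm N(\theta,I/d_j),\qquad d_1=\varepsilon d/2,\quad d_2=(1+\varepsilon/2)d.$$

Let $\tilde\theta$ be the point of $\mathscr E$ nearest to $W_1$. Comparison with $t_0$ and the Gaussian maximal inequality give $E\|\tilde\theta-\theta\|\lesssim\sqrt{m/n}$. Hence $\|\tilde\theta-\theta\|\le r$ outside an event of probability $O(\zeta)$. Condition on such a pilot.

*Step 1: an enlarged survival experiment.* Let $P_h$ be the distribution of one subject whose log relative risk is $x^\tau\tilde\theta+a$, where $a$ is $x^\tau h$ truncated to $[-0.01,0.01]$. Its total variation distance from the Cox distribution at $\tilde\theta+h$ is $O(\|h\|^4)$.

For the parameter $t\in\mathscr T$, let a batch consist of $\lambda^3$ observations from $P_{h_t}$ and one from $P_{-\lambda h_t}$, all independent. Take $N=\lceil n/\lambda^3\rceil$ batches. This experiment has minimax risk at most $R_{\rm cox}(H_0,G)+O(nr^4)$. By Lemma 1, some mixture of samplers has risk at most twice this bound.

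*Step 2: moments of the likelihood ratios.* Put $\Lambda=H_0(X)e^{x^\tau\tilde\theta}$. The density for the offset $a$, relative to the offset zero, is

$$p_a=\exp\{\delta a-\Lambda(e^a-1)\}.$$

Under the offset zero and given $x$, the variable $\Lambda$ is dominated by a standard exponential variable. Also $E(\Lambda\mid x)=E\{(\delta-\Lambda)^2\mid x\}=P(\delta=1\mid x)$. It follows that the function

$$(a_0,\dots,a_3)\mapsto E_{a_0}\Big(\prod_{j=1}^3p_{a_j}/p_{a_0}\,\Big|\,x\Big)$$

has derivatives up to order four bounded on $[-0.01,0.01]^4$, uniformly in $x$. Its Taylor expansion begins with

$$1+P(\delta=1\mid x)\sum_{1\le i<j\le3}(a_i-a_0)(a_j-a_0).$$

Let $h_0,\dots,h_3$ have norms $O(r)$, and put $J_0=E_{\tilde\theta}(\delta xx^\tau)$. Average over $x$. Removing the truncation in the quadratic and cubic terms costs $O(r^4)$, so

$$E_{P_{h_0}}\prod_{j=1}^3\frac{dP_{h_j}}{dP_{h_0}}=1+Q_2+Q_3+O(r^4),\qquad Q_2=\sum_{1\le i<j\le3}(h_i-h_0)^\tau J_0(h_j-h_0).$$

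Here $Q_3=O(r^3)$ is a homogeneous cubic polynomial in $(h_0,\dots,h_3)$. For a whole batch, the corresponding moment is

$$(1+Q_2+Q_3)^{\lambda^3}(1+\lambda^2Q_2-\lambda^3Q_3)+O(r^4)=1+(\lambda^3+\lambda^2)Q_2+O(r^4).$$

Call an observation from $\mathrm N(\{(\lambda^3+\lambda^2)J_0\}^{1/2}t,I)$ a Gaussian batch. For it, the same moment equals $\exp\{(\lambda^3+\lambda^2)Q_2\}$.

Fix the true $t\in\mathscr T$, and let $1+g(t')$ be the likelihood ratio of $t'$ to $t$ in one batch. Since some $h_j$ may equal $h_0$, we have shown that all mixed moments of $g$ up to order three agree within $O(r^4)$ for the two kinds of batch.

Moreover, $Eg(t')^4\lesssim r^4$ for both kinds. For one survival observation, this follows from $|e^f-1|\le|f|e^{|f|}$, because the log likelihood ratio $f$ satisfies $|f|\lesssim|a_1-a_0|(1+\Lambda)$ and $|f|\le(1+\Lambda)/40$. It extends to a batch by independence.

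*Step 3: replacement.* Fix a prior, and replace the batches by Gaussian batches one at a time. Let $\nu$ be the posterior given all batches except the one being replaced. The expected loss of the sampler given all the data is

$$\nu(L_t)+\frac{y_1}{1+y_2},\qquad y_1=\nu[\{L_t-\nu(L_t)\}g],\quad y_2=\nu(g).$$

We have $|y_1/(1+y_2)|\le1$ and

$$\frac{y_1}{1+y_2}=y_1-y_1y_2+y_1y_2^2-\frac{y_1y_2^3}{1+y_2}.$$

Considering $y_2\ge-1/2$ and $y_2<-1/2$ separately shows that the last term is at most $2\nu(g^4)$ in absolute value. The expectations of the other terms involve only moments of $g$ up to order three. Each replacement therefore changes the risk by $O(r^4)$.

Consequently the experiment $\mathrm N(\Gamma^{1/2}t,I)$, with $\Gamma=N(\lambda^3+\lambda^2)J_0$, admits a selector with risk at most

$$R'=2R_{\rm cox}(H_0,G)+O(\zeta^2)$$

throughout $\mathscr T$.

*Step 4: removal of the distortion.* Let $\tilde q\le d/n$ be the failure probability at $\tilde\theta$. By A1.2 and the Cauchy–Schwarz inequality, $\|J_0-\tilde qI\|_F\le\sqrt K$. Fix $\lambda$ so large that $N(\lambda^3+\lambda^2)\tilde q\le d_2$ for large $n$. Then

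$$\Gamma\preceq d_2(I+B)\quad\text{for some }B\succeq0\text{ with }\|B\|_F\lesssim1.$$

A linear map and added noise produce $\mathrm N(\Gamma^{1/2}t,I)$ from $\mathsf Q=\mathrm N(t,\{d_2(I+B)\}^{-1})$. So there is a selector with risk at most $R'$ under $\mathsf Q$, for every $t\in\mathscr T$. We apply it to $W_2$.

Let $\mathsf P=\mathrm N(t,I/d_2)$, and let $b_j$ be the eigenvalues of $B$. Choose a constant $c_5\in(0,1]$ with $c_5\max_jb_j\le1/2$. Then

$$E_{\mathsf P}(d\mathsf P/d\mathsf Q)^{c_5}=\prod_j(1+b_j)^{-c_5/2}(1-c_5b_j)^{-1/2}\le\exp(\|B\|_F^2).$$

By Hölder's inequality, the risk under $\mathsf P$ is $O(R'^{\,c_5/(1+c_5)})$. For $t=t_0$, the distribution of $W_2$ is within $O(n^{-1/2})$ of $\mathsf P$ in total variation. Adding the failure probability of the pilot proves (ii). □

### Proofs of the remaining results

*Proof of Theorem 3* Put $k'=\min(k-1,\lfloor\sqrt n\rfloor)$. Choose $\varrho\to0$ so that $\sqrt n\varrho^2\to\infty$, $n\varrho^6\to0$ and $n\varrho^2=o(k'\ln p)$. For $S\subset\{2,\dots,p\}$ with $|S|=k'$, let $u_S=k'^{-1/2}1_S$. Define

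$$\Theta=\{0\}\cup\{\varrho u_S-\varrho^2e_1:S\},\qquad L(s,s')=|I(1\in s)-I(1\in s')|.$$

Thresholding the first coordinate of $W$ shows that $R_{\rm lin}(d)\to0$.

In this proof $z_1$ is the first feature, and $w=u_S^\tau z$. Under the alternative indexed by $S$, take $H_0(t)=t$ and $C\in\{0,1\}$, with $P(C=1\mid z)=(1+\chi)/2$. Here $\chi$ is $\varrho z_1w$ truncated to $[-1,1]$. Under the null, take $\beta=0$, let $C$ be an independent fair coin, and let $e^{-H_0(t)}=E\exp(-te^{\varrho w})$. In every case $q\to(1-e^{-1})/2>1/4$.

The value of $C$ is observed. Let $P_*$ be the distribution with $\beta=0$, $H_0(t)=t$ and the fair coin. Put $\mathcal L(y)=\exp\{\delta y-X(e^y-1)\}$. The densities relative to $P_*$ are

$$f_S=\{1+(2C-1)\chi\}\,\mathcal L(\varrho w-\varrho^2z_1),\qquad f_0=E_w\mathcal L(\varrho w),$$

where $E_w$ integrates out $w$. Since $X\le1$, the function $\mathcal L$ and its first two derivatives are $O(e^{3|y|})$. Hence $f_0=1+O(\varrho^2)$ uniformly, and in $L^2(P_*)$,

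$$f_S=\mathcal L(\varrho w)+(2C-1)\varrho z_1w+\varrho^2z_1(w^2-1)(\delta-X)+O(\varrho^3).$$

Thus $\bar f=E_wf_S$ does not depend on $S$, and $\|\bar f-f_0\|_2=O(\varrho^3)$ and $\|f_S-\bar f\|_2=O(\varrho)$.

The maximal correlation of a bivariate normal pair is the absolute value of its correlation (Gebelein 1941). Applying this to $(u_S^\tau z,u_{S'}^\tau z)$ gives, for a constant $c_6$,

$$\int\frac{f_Sf_{S'}}{f_0}\,dP_*\le1+c_6\varrho^6+c_6\varrho^2|S\cap S'|/k'.$$

Let $S$ and $S'$ be independent and uniform. The hypergeometric moment generating function is bounded by the binomial one (Hoeffding 1963). For $n$ subjects, the second moment of the mixture likelihood ratio under the null is therefore at most

$$\exp\Big\{c_6n\varrho^6+\frac{k'^2}{p-1}e^{c_6n\varrho^2/k'}\Big\}=\exp\{o(1)+np^{-1+o(1)}\}\to1.$$

The total variation distance between the mixture and the null tends to zero. The loss between their supports is one, so the maximal risk is at least $1/2-o(1)$. □

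*Proof of Corollary 1* Since $\Sigma^{-1}\preceq I/(1-\rho)$, adding noise to $W$ produces $\mathrm N(\beta,I/\{(1-\rho)d\})$. Consider the subclass $\beta=a1_s$, $|s|=k$. On it the sum of the coordinates of $W$ is ancillary and independent of the contrasts, so the two Gaussian experiments are equivalent.

In the experiment with independent errors, the boundary is $a\sqrt{(1-\rho)d}=u_n$ to first order (cf. Butucea et al. 2018). We recall the argument. Above the boundary, thresholding is consistent by the Gaussian tail bound. Below it, put the uniform prior on the subclass. For $L_1$, the Bayes selector takes the $k$ largest coordinates. It fails because the standardized errors reach $\sqrt{2\ln p}$ off the support and $-\sqrt{2\ln k}$ on it, up to $o_P(\sqrt{\ln p})$. For $L_2$, the mutual information is at most $k(1-\rho)da^2/2$, while Fano's inequality requires $\{1-o(1)\}k\ln(p/k)$.

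Part (i) follows from Theorem 2(i) with $d=nq_0/(1+\varepsilon)$ and small $\varepsilon$. In part (ii), $\beta^\tau\Sigma\beta\le k^2a^2\to0$ on the subclass. So the subclass lies in $\Theta$ for large $n$. The distribution of $(z,T)$ approaches that under $\beta=0$ in total variation, whence $q\le q_0+o(1)$ uniformly. Apply Theorem 2(ii) with $d=(1+\varepsilon)nq_0$. □

*Proof of Theorem 4* Only the $D=nq\{1+o_P(1)\}$ uncensored subjects enter the partial likelihood. Put $l_j(y)=\ell_n(ye_j)$. We have $|l_j'''|\le2\max_i|z_{ij}|\,|l_j''|$ and $\max_{i,j}|z_{ij}|=O_P(\sqrt{\ln p})$. Since $\ln p=o(\sqrt n)$,

$$l_j''(y)=l_j''(0)\{1+o_P(1)\}\quad\text{uniformly in }j\text{ and }|y|=O(\sqrt{\ln p/n}).\tag{10}$$

The quantity $-l_1''(0)$ is the sum, over failures, of the sample variance of the first feature in the risk set. This feature is bounded among the uncensored subjects, and $a\to0$. The Glivenko–Cantelli theorem therefore gives $-l_1''(0)/n\to qv(q)$ in probability. Also $l_1'(a)$ has mean zero and variance $O(n)$. By (10) and concavity,

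$$\sup_yl_1(y)-\ell_n(0)=\alpha v(q)\ln p\,\{1+o_P(1)\}.$$

Label the uncensored subjects in order of failure, and put $\Lambda_i=\sum_{l\le i}(D-l+1)^{-1}$. Then

$$\sum_i\Lambda_i=D,\qquad\sum_i(1-\Lambda_i)^2=D-\sum_{l\le D}l^{-1},\qquad\max_i\Lambda_i\le1+\ln D.$$

Given the outcomes, the scores $l_j'(0)=\sum_i(1-\Lambda_i)z_{ij}$, $j\ge2$, are independent centred normal variables with variance $D\{1+o(1)\}$. By Bernstein's inequality,

$$\max_{j\ge2}\{-l_j''(0)\}\le\max_{j\ge2}\sum_i\Lambda_iz_{ij}^2=D\{1+o_P(1)\}.$$

Fix $\alpha''\in(\alpha v(q),\alpha')$. With probability tending to one, more than $p^{1-\alpha'}$ indices satisfy $2\alpha''\ln p\le l_j'(0)^2/D\le3\ln p$. For all of them, (10) at $y=l_j'(0)/D$ gives

$$\sup_yl_j(y)-\ell_n(0)\ge\alpha''\ln p\,\{1-o_P(1)\}.$$

All one-feature models carry the same penalty, and the theorem follows. □
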